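# Strong convergence for accretive operators with sparse anchoring: the role of type and cotype

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the composite resolvent iteration of Su and Qin for an m-accretive operator with a zero in a uniformly smooth Banach space. The resolvent parameters are bounded, and the anchor lies in the closure of the domain, which is assumed convex. We replace the lower bounds and bounded variation conditions on the parameters by an estimate on exponential sums of the anchor weights, taken over long blocks of small weight. The estimate contains an exponent $M$. If it holds for all $M$, the iteration converges strongly. If the space has type $p$ and cotype $q$ with $\Delta=1/p-1/q<1/2$, the single exponent $M=\Delta/(1-2\Delta)$ suffices, which permits polynomially sparse anchoring. For $1<p<2<q<\infty$ this exponent is optimal over the class up to a factor 15, and no finite exponent suffices when $\Delta\ge1/2$.

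*AMS Mathematics Subject Classification (2020):* 47H06, 47J25, 46B07

*Key words and phrases:* Accretive operator, Resolvent, Uniformly smooth, Type and cotype, Twisted sum

## 1. Introduction and Preliminaries

Let $E$ be a real uniformly smooth Banach space with normalized duality map $J$. Let $A$ be an m-accretive operator in $E$ with $A^{-1}(0)\neq\emptyset$ and resolvents $J_r=(I+rA)^{-1}$. As in [17], we assume that $C=\overline{D(A)}$ is convex. By Reich's theorem [15], the strong limit $Qu=\lim_{\lambda\to\infty}J_\lambda u$ exists and is a zero of $A$.

Extending work of Xu [21], Su and Qin [17] approximated $Qu$, for an anchor $u\in C$, by

$$
\begin{cases}
z_n=\gamma_nx_n+(1-\gamma_n)J_{r_n}x_n,\\
y_n=\beta_nx_n+(1-\beta_n)J_{r_n}z_n,\\
x_{n+1}=\alpha_nu+(1-\alpha_n)y_n.
\end{cases}\tag{1.1}
$$

Their Theorem 1 requires $\alpha_n\to0$, $\sum\alpha_n=\infty$, $\inf r_n>0$, and bounded variation of all four parameter sequences. Its proof also needs $\inf(\gamma_n-\beta_n(2-\gamma_n))>0$. We read their condition (ii) in this way, since the printed version allows $\beta_n=\gamma_n=1$.

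For steps bounded away from zero, the variation conditions were later removed from related schemes. Suzuki [18] did so for one averaged mapping. Aoyama and Toyoda [2] did so for resolvents in uniformly convex spaces with a uniformly Gâteaux differentiable norm.

When the steps vanish, the anchor can resonate with the flow of $A$, and a further condition is necessary. For the corresponding evolution equation in Hilbert space, Cominetti, Peypouquet and Sorin [6] proved convergence when the anchor coefficient has bounded variation, and gave a counterexample without this assumption. Thresholds for vanishing resolvent parameters in Hilbert space are studied in [22].

Our aim is a convergence theorem which contains Theorem 1 of [17], allows vanishing steps, and allows the anchor to be switched off nearly all the time. How sparse it may be depends on the type and cotype of $E$.

Throughout, $\alpha_n,\gamma_n\in[0,1]$, $\beta_n\in[0,1)$ and $0<r_n\le R$. Put

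$$h_n=(1-\beta_n)(2-\gamma_n)r_n,\qquad d_n=(1-\beta_n)r_n^2,\qquad \tau_n=\sum_{k<n}h_k .$$

We identify step $n$ with the time interval $[\tau_n,\tau_{n+1})$. Note that $h_n\le2R$ and $h_n\le2\sqrt{d_n}$. An *intensity* is a locally bounded measurable function $a\ge0$ with

$$\sum_n\Big|\alpha_n-\int_{\tau_n}^{\tau_{n+1}}a\Big|<\infty .$$

Given indices $n_0<n_1<\cdots$, define the *blocks* $I_j=[\tau_{n_j},\tau_{n_{j+1}})$ and

$$T_j=|I_j|,\qquad m_j=\int_{I_j}a,\qquad V_j=\sum_{n_j\le n<n_{j+1}}d_n,\qquad K_j=\frac{T_j}{m_j}\sup_{I_j}a,$$

$$\delta_j=\sup_{H\subset I_j}\ \sup_{\theta\in\mathbb R}\Big|\int_H\Big(\frac{a(t)}{m_j}-\frac1{T_j}\Big)e^{i\theta t}\,dt\Big|,$$

where $H$ runs over intervals. If $m_j=0$, put $K_j=1$ and $\delta_j=0$. Thus $K_j\ge1$ measures sparsity, while $\delta_j$ measures resonance with plane rotations.

Type and cotype are meant in the Rademacher sense, and we always write $\Delta=1/p-1/q$. Following Pisier [14], $E$ is *uniformly curved* if operators which are contractions on $L_1$ and $L_\infty$ have $L_2(E)$-norm tending to zero uniformly with their $L_2$-norm.

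We first record four known facts. Write $\Phi(x)=\|x\|^2/2$ and $D(x,y)=\Phi(x)-\Phi(y)-\langle x-y,Jy\rangle$. The function $D$ is nonnegative and convex in $x$.

**Lemma 1.** *The modulus of continuity $\omega$ of $J$ on the ball of radius $2$ satisfies $\omega(0+)=0$. For each $\varepsilon>0$ there is $\chi(\varepsilon)>0$ such that*

$$\tfrac12\|\phi\|^2+\tfrac12\|\phi'\|^2-\|\tfrac12(\phi+\phi')\|^2\ge\chi(\varepsilon)\tag{1.2}$$

*whenever $\phi,\phi'$ lie in the unit ball of $E^*$ and $\|\phi-\phi'\|\ge\varepsilon$. On the unit ball of $E$ we have $D(x,y)\le2\|Jx-Jy\|$, and $\|Jx-Jy\|\ge\varepsilon$ implies $D(x,y)\ge\chi(\varepsilon)$.*

**Lemma 2** (Xu [20]). *Let $0\le s_{n+1}\le(1-t_n)s_n+t_n\sigma_n+e_n$, where $t_n\in[0,1]$, $\sum t_n=\infty$, $\limsup\sigma_n\le0$ and $\sum|e_n|<\infty$. Then $s_n\to0$.*

**Lemma 3** (see [16, Section 3] and [19]). *If $E$ has type $p$ and cotype $q$, then every operator $P$ of rank at most $n$ between $L_2$-spaces satisfies $\|P\otimes I_E\|\le c_En^{\Delta}\|P\|$. By duality the same bound holds for $P\otimes I_{E^*}$.*

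**Lemma 4.** (a) (Kalton [9]) *Let $1<s<\infty$. If a homogeneous map $F:c_{00}\to\mathbb R$ satisfies $|F(y+y')-F(y)-F(y')|\le\|y\|_s+\|y'\|_s$, then it differs from a linear map by at most $c_s\|y\|_s$.*

(b) ([8], see also [5]) *Suppose a closed subspace of $Z$ and the quotient by it are superreflexive, of type $p_1$ and cotype $q_1$. Then $Z$ is superreflexive, of every type $p<p_1$ and every cotype $q>q_1$.*

(c) ([3, Proposition 2.3]) *A bounded group of operators on a superreflexive space is isometric for some equivalent norm that is uniformly convex and uniformly smooth.*

Let $G_n$ be the nonexpansive map taking $x_n$ to $y_n$ in (1.1), and let $U_{l,k}=G_{l-1}\cdots G_k$. Let $W$ be the contraction semigroup generated by $-A$. If $w\in Az$, then $W(\cdot)z$ is $\|w\|$-Lipschitz and $-\frac{d}{dh}W(h)z\in AW(h)z$ almost everywhere [4]. The next estimate is of Kobayashi's type [11].

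**Lemma 5.** *If $w\in Az$, $k\le l$ and $h\ge0$, then $\|U_{l,k}z-z\|\le\|w\|(\tau_l-\tau_k)$ and*

$$\|U_{l,k}z-W(h)z\|\le\|w\|\Big((\tau_l-\tau_k-h)^2+6\sum_{k\le i<l}d_i\Big)^{1/2}.$$

*Proof.* Say that a random variable $X\ge0$ controls $x$ if $\|x-W(h)z\|\le\|w\|\,\mathbb E|X-h|$ for all $h\ge0$. Then $0$ controls $z$, and mixtures of laws control the corresponding convex combinations.

Let $X$ control $x$, and let $Y$ be an independent exponential variable of mean $r$. By accretivity, $F(h)=\|J_rx-W(h)z\|$ satisfies

$$rF'+F\le\|x-W(h)z\|\le\|w\|\,\mathbb E|X-h|\quad\text{a.e.},\qquad F(0)\le\|w\|(\mathbb EX+r).$$

The function $\|w\|\,\mathbb E|X+Y-h|$ solves the corresponding initial value problem with equality. Hence $X+Y$ controls $J_rx$.

It follows that $U_{l,k}z$ is controlled by $\sum_{k\le i<l}X_i$, where the $X_i$ are independent. Here $X_i$ is a sum of $0$, $1$ or $2$ independent exponentials of mean $r_i$, with probabilities $\beta_i$, $(1-\beta_i)\gamma_i$ and $(1-\beta_i)(1-\gamma_i)$. Since $\mathbb EX_i=h_i$ and $\mathbb EX_i^2\le6d_i$, both bounds follow. □

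Case (a) of the next lemma uses a sampling argument in the manner of Croot and Sisask [7]. Case (b) uses the singular value decomposition as in [16].

**Lemma 6.** *Let $\mu_j\le K_j$ be probability densities on $[0,1]$, let $\nu_j=\mu_j-1_{[0,1]}$, and suppose $\|\hat\nu_j\|_\infty\le\delta_j$. Let $\psi_j$ be continuous maps from $\mathbb R$ to the unit ball of $E^*$, and put $\Psi_j(h)=\int\psi_j(s+h)\nu_j(s)\,ds$. Then $\int_{-1}^1\|\Psi_j\|\to0$ provided $K_j^M\delta_j\to0$ in one of the following senses:*

(a) *for every $M\ge0$;*

(b) *for $M=\Delta/(1-2\Delta)$, where $E$ has type $p$ and cotype $q$ with $\Delta<1/2$;*

(c) *for $M=0$, where $E$ is uniformly curved.*

*Proof.* We omit the index $j$.

(a) Fix $\varepsilon>0$. For $|h|\le1$, sample $t_1,\dots,t_k$ with density $\mu(\cdot-h)$ and $t_1',\dots,t_k'$ uniformly from $[h,h+1]$, all independently. Since $E^*$ has nontrivial type, there is $k=k(E,\varepsilon)$ such that

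$$\Xi=\frac1k\sum_i\big(\psi(t_i)-\psi(t_i')\big)$$

is within $\varepsilon$ of $\Psi(h)$ with probability at least $1/2$. The successful tuples form a subset of $[-1,2]^{2k}$ of Lebesgue measure at least $K^{-k}/2$.

Suppose the set $\{h\in[-1,1]:\|\Psi(h)\|>3\varepsilon\}$ has measure at least $\varepsilon$. By Fubini's theorem, one tuple is successful on a subset $X$ of it with $|X|\ge\varepsilon(9K)^{-k}/2$. For this tuple $\|\Xi\|\ge2\varepsilon$. By Plancherel's theorem,

$$\varepsilon\le\Big\|\frac1{|X|}\int_X\Psi\Big\|\le\frac{\|\nu*1_X\|_1}{|X|}\le\sqrt3\,\delta\,|X|^{-1/2}.$$

This fails for large $j$. Hence eventually $\int_{-1}^1\|\Psi\|\le8\varepsilon$.

(b) The operator $P:L_2[-1,2]\to L_2[-1,1]$ with kernel $\nu(t-h)$ has norm at most $\delta$ and Hilbert–Schmidt norm at most $\sqrt{2K}$. Its $n$th singular value is therefore at most $\min(\delta,\sqrt{2K/n})$. For $\Delta>0$, grouping the singular values dyadically and applying Lemma 3 gives

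$$\|P\otimes I_{E^*}\|\le c_E\sum_{i\ge0}2^{i\Delta}\min(\delta,\sqrt{2K}\,2^{-i/2})=O(K^\Delta\delta^{1-2\Delta})\to0.$$

For $\Delta=0$, Lemma 3 and finite rank approximation give the bound $c_E\delta$.

(c) Apply the definition to convolution by $\nu/2$ and take adjoints. □

The last two lemmas are needed only for the counterexamples. For $f:\mathbb Z\to\mathbb R$ and finite $X,Y\subset\mathbb Z$, put

$$f[X,Y]=\sum_{i\in X,\ l\in Y}f(l-i).$$

The space constructed below is a twisted sum in the sense of Kalton and Peck [10]. See [13] for another recent counterexample built from twisted sums.

**Lemma 7.** *Let $1<p<2<q<\infty$ and $0\le\sigma<\Delta$. Suppose $|f[X,Y]|\le cm^{1+\sigma}$ whenever $|X|,|Y|\le m$. Then there are a uniformly convex and uniformly smooth space $E$ of type $p$ and cotype $q$, a $C_0$-group $W$ of linear isometries of $E$, and $u\in E$, $u^*\in E^*$, such that*

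$$\langle W(-t)u,u^*\rangle=\int_{t-2}^tf(\lceil s\rceil)\,ds\qquad(t\in\mathbb R).\tag{1.3}$$

*Proof.* Primes on exponents denote conjugates. Choose $p_1\in(p,2)$ and $p_2\in(q',2)$ with $\vartheta=1/p_1+1/p_2-1-\sigma>0$.

For $y,z\in c_{00}(\mathbb Z)$, call $w,w'$ *admissible* if $w\ge|y|^{p_1}$, $w'\ge|z|^{p_2}$, $\sum w_i\le1$ and $\sum w_l'\le1$. Define the level of $t\in(0,1]$ by $\lambda(t)=\lfloor\log_2(1/t)\rfloor$, and put

$$B_{w,w'}(y,z)=\sum_{\lambda(w_i)\ge\lambda(w_l')}f(l-i)y_iz_l .$$

We claim that different admissible weights give values differing by at most a constant.

Replace $w$ by $\tilde w$. Group the indices $i$ by their two levels $(k,\tilde k)$, and the indices $l$ by their level $b$. A pair of groups contributes to the difference only if $\min(k,\tilde k)\le b\le n:=\max(k,\tilde k)$. Both groups then have at most $2^{b+1}$ elements, and on them $|y_i|\le2^{-n/p_1}$ and $|z_l|\le2^{-b/p_2}$. The hypothesis extends from indicators to coefficients bounded by $1$ at the cost of a factor $4$. So this pair of groups contributes

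$$O\big(2^{b(1+\sigma)-b/p_2-n/p_1}\big)=O(2^{-n\vartheta}).$$

There are $O((n+1)^2)$ pairs for each $n$, so the total is bounded. The same computation applies to a change of $w'$, and the claim follows.

Define $B(y,z)$ using the weights $|y|^{p_1}/\|y\|_{p_1}^{p_1}$ and $|z|^{p_2}/\|z\|_{p_2}^{p_2}$, with $B=0$ if $y=0$ or $z=0$. These weights are admissible on the unit balls, and $B$ is homogeneous in each variable. If $\|y\|_{p_1}+\|\tilde y\|_{p_1}\le1$, the weight $(|y|+|\tilde y|)^{p_1}$ is admissible for $y$, $\tilde y$ and $y+\tilde y$. The claim therefore gives

$$|B(y+\tilde y,z)-B(y,z)-B(\tilde y,z)|\le c'(\|y\|_{p_1}+\|\tilde y\|_{p_1})\|z\|_{p_2},$$

and similarly in the second variable.

Let $Z_0$ consist of the pairs $(g,y)\in\mathbb R^{\mathbb Z}\times c_{00}$ for which

$$\|y\|_{p_1}+\sup\{|\langle g,z\rangle-B(y,z)|:z\in c_{00},\ \|z\|_{p_2}\le1\}\tag{1.4}$$

is finite. Replacing each $B(\cdot,z)$ by a linear map from Lemma 4(a) shows that (1.4) is equivalent to a norm. The kernel of $(g,y)\mapsto y$ is $\ell_{p_2'}$. Lemma 4(a), applied to $B(y,\cdot)$, shows that every $y$ has a preimage of norm $O(\|y\|_{p_1})$. So the completion $Z$ satisfies $Z/\ell_{p_2'}\cong\ell_{p_1}$. By Lemma 4(b), $Z$ is superreflexive, of type $p$ and cotype $q$.

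The simultaneous right shift $S$ preserves (1.4). By Lemma 4(c) we may take $Z$ uniformly convex and uniformly smooth, with $S$ an isometry.

Let $e_i$ be the unit vectors. At most one index has level $0$, so $|B(e_0,z)|\le\|f\|_\infty\|z\|_{p_2}$. Hence $v=(0,e_0)$ belongs to $Z$. Also $B(y,e_0)=\sum_if(-i)y_i$ is linear in $y$. Thus $v^*(g,y)=B(y,e_0)-g_0$ is a bounded linear functional, and $v^*(S^{-k}v)=f(k)$.

Finally, let $E\cong L_2([0,1];Z)$ be the space of functions $F:\mathbb R\to Z$ with $F(s+1)=SF(s)$. It inherits the stated properties of $Z$. Take $W(t)F=F(\cdot+t)$, $u(s)=S^{\lfloor s\rfloor}v$ and $u^*(F)=\int_0^2v^*(F(s))\,ds$. □

The next proof combines Maurey's sampling with chaining, as in [12]. Alon and Pham [1] use related covering arguments for random Cayley graphs.

**Lemma 8.** *Fix $0<\kappa<1$. Let $\xi_i$, $N\le i<2N$, be independent Bernoulli variables of mean $\pi=N^{-\kappa}$, and let $f=(\xi-\pi)1_{[N,2N)}$. Put $\sigma_0=\max(\frac13,\frac12-\frac\kappa4)$. There is an absolute constant $c$ such that, with probability tending to $1$ as $N\to\infty$,*

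$$|f[X,Y]|\le m^{1+\sigma_0}\log^cN\qquad\text{for all }m\text{ and all }|X|,|Y|\le m.$$

*Proof.* In this proof $\lesssim$ hides a fixed power of $\log N$. Cut $X$ along consecutive intervals of length $N$. Each piece interacts only with the part of $Y$ in an interval of length $2N$, and each point of $Y$ is used at most twice. Since $m^{1+\sigma_0}$ is superadditive, we may assume $X,Y\subset[0,3N)$ and $m\le3N$. It then suffices to prove

$$|f[X,Y]|\lesssim\pi^{1/4}m^{3/2}+m^{4/3}.\tag{1.5}$$

Write $f[X,Y]=\langle f,\varrho\rangle$, where $\varrho(k)$ counts the pairs in $X\times Y$ with difference $k$. For each $n=1,2,4,\dots$ below $2m$, the pairs $(X,Y)$ can be divided into $N^{O(n)}$ classes, within each of which

$$\|\varrho-\varrho'\|_2\lesssim\frac{m^{3/2}}{\sqrt n},\qquad\|\varrho-\varrho'\|_\infty\lesssim\frac m{\sqrt n},\qquad\|\sqrt\varrho-\sqrt{\varrho'}\|_\infty\lesssim\frac mn.\tag{1.6}$$

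At the last level, where $n\ge m$, use singletons. At the other levels, classify pairs by the following three samples.

1. Sampling $n$ points of $X$ and recording $|X|$ approximates $\hat1_X$ uniformly within $\lesssim m/\sqrt n$, by Hoeffding's inequality on a net of $O(N)$ frequencies. Do the same for $Y$. Plancherel's theorem gives the first bound.
2. On $\mathbb Z/6N\mathbb Z$, the Fourier coefficients of $\varrho$ have absolute sum at most $m$. So $\varrho/2m$ is a convex combination of $O(N)$ signed sines and cosines. Sampling $n$ of them gives the second bound.
3. Keep each point of $X$ and each point of $Y$ independently with probability $n/m$. The new count at $k$ is binomial with mean $(n/m)^2\varrho(k)$. By Bernstein's inequality, some outcome with $O(n)$ points has the square root of every count within $\lesssim1$ of $(n/m)\sqrt{\varrho(k)}$. This gives the third bound.

Fix a representative in each class, and let $\varrho_n$ represent $\varrho$ at level $n$. Put $\varrho_{1/2}=0$.

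For any fixed family of $N^{O(n)}$ vectors $v$, Bernstein's inequality gives, with probability at least $1-N^{-3}$,

$$|\langle f,v\rangle|\lesssim\sqrt{\pi n}\,\|v\|_2+n\|v\|_\infty\quad\text{for all }v\text{ in the family}.\tag{1.7}$$

For all $m$ and $n$, we assume (1.7) for the indicators of superlevel sets of the $\varrho_n$, for the increments $v=\varrho_n-\varrho_{n/2}$, and for their truncations $v1_{|v|\le\lambda}$, where $\lambda=\pi^{1/2}m^2n^{-3/2}$. This event has probability $1-o(1)$.

For $1\le y\le m$, the third bound in (1.6) provides a level $n\lesssim m/\sqrt y$ with $\{\varrho\ge y\}\subset\{\varrho_n\ge y/4\}$. The latter set has at most $4m^2/y$ points. Since $|f|\le f+2\pi$, (1.7) gives

$$\sum_{\varrho(k)\ge y}|f(k)|\lesssim\frac{\pi m^2}y+\frac m{\sqrt y}.\tag{1.8}$$

As $\varrho$ takes values in $\{0,\dots,m\}$, this holds for all $y>0$.

Now let $v$ be an increment at level $n$. By (1.6) and (1.7),

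$$|\langle f,v\rangle|\lesssim\pi^{1/2}m^{3/2}+m\sqrt n.\tag{1.9}$$

Where $|v|\ge t$, the third bound in (1.6) gives $\max(\varrho_n,\varrho_{n/2})\gtrsim(tn/m)^2$. Apply (1.8) on each dyadic range of $|v|$ above $\lambda$, and (1.7) to the truncation. This gives

$$|\langle f,v\rangle|\lesssim\pi^{1/2}m^{3/2}+n\lambda+\frac{\pi m^4}{\lambda n^2}+\frac{m^2}n\lesssim\frac{\pi^{1/2}m^2}{\sqrt n}+\frac{m^2}n.\tag{1.10}$$

Use (1.9) when $n\le\max(\pi^{1/2}m,m^{2/3})$ and (1.10) otherwise. Summing over the levels proves (1.5). □

## 2. Main Results

**Theorem 1.** *Let $E$ be uniformly smooth, and let $A$ be m-accretive with $A^{-1}(0)\ne\emptyset$ and $C=\overline{D(A)}$ convex. Let $u\in C$, $x_0\in E$, $\alpha_n,\gamma_n\in[0,1]$, $\beta_n\in[0,1)$ and $0<r_n\le R$. For an intensity and a sequence of blocks, consider the conditions*

(i) $\sum\alpha_n=\infty$;

(ii) $m_j\to0$ *and* $T_j\to\infty$;

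(iii)$_M$ $(1+V_j)K_j^M\delta_j\to0$.

*Assume* (i), (ii) *and one of the following:*

(a) (iii)$_M$ *holds for every $M\ge0$;*

(b) *$E$ has type $p$ and cotype $q$ with $\Delta<1/2$, and* (iii)$_M$ *holds for $M=\Delta/(1-2\Delta)$;*

(c) *$E$ is uniformly curved and* (iii)$_0$ *holds.*

*Then the sequence* (1.1) *converges strongly to the zero $Qu$ of $A$.*

*Proof.* After translating and rescaling, we may assume $Qu=0$ and $\|u\|,\|x_0\|\le1$. Then $\|x_n\|\le1$ for all $n$. Iterates $x_n'$ formed with other weights $\alpha_n'$ satisfy

$$\|x_{n+1}-x_{n+1}'\|\le(1-\alpha_n)\|x_n-x_n'\|+2|\alpha_n-\alpha_n'|.$$

By Lemma 2 we may therefore assume $\alpha_n=\int_{\tau_n}^{\tau_{n+1}}a$ for large $n$.

Put $s_j=\|x_{n_j}\|^2$. We shall prove

$$s_{j+1}\le(1-m_j)s_j+o(m_j).\tag{2.1}$$

Lemma 2 then gives $s_j\to0$. This suffices, because $\|x_k\|\le\|x_{n_j}\|+m_j$ throughout block $j$.

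Only blocks with $s_{j+1}>(1-m_j)s_j$ need attention, and all limits below are taken along them. For such blocks $m_j>0$. We drop $j$ from $I,T,m,V,K,\delta$.

Let $v_k=U_{k,n_j}x_{n_j}$ for $n_j\le k\le n_{j+1}$. Then $\|v_k\|$ is nonincreasing and $\|x_k-v_k\|\le2m$. Consequently

$$e:=\Phi(v_{n_j})-\Phi(v_{n_{j+1}})=O(m),\qquad\|x_k\|^2=s_j+O(m).$$

Define $\phi=Jv_{k+1}$ on each step $[\tau_k,\tau_{k+1})\subset I$, and $\phi=0$ outside $I$. Put $g=\langle u,\phi\rangle$ and $\mu=a1_I/m$. Summing the inequality

$$\|x_{k+1}\|^2\le(1-\alpha_k)\|x_k\|^2+2\alpha_k\langle u,Jx_{k+1}\rangle$$

over the block reduces (2.1) to

$$\limsup\int g\mu\le0.\tag{2.2}$$

*Step 1: time averages.* We show that for each $\varepsilon>0$ there is $c_\varepsilon$, independent of the block, such that

$$\frac1{|H|}\int_H\langle z-J_\lambda z,\phi\rangle\le2\|z\|\,\omega(\|J_\lambda z\|)+\varepsilon+\frac{2\lambda+c_\varepsilon e}{|H|}\tag{2.3}$$

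for all $\|z\|\le1$, $\lambda>0$ and intervals $H\subset I$.

Consider step $k$, and omit $k$ from the parameters. Put $v^1=J_rv_k$, $v^2=\gamma v_k+(1-\gamma)v^1$ and $v^3=J_rv^2$. If $w\in Az'$ and $y=J_rx$, accretivity gives

$$\Phi(x-z')-\Phi(y-z')\ge D(x-z',y-z')+r\langle w,J(y-z')\rangle.$$

Using this twice, together with the convexity of $\Phi$, we get

$$\Phi(v_k-z')-\Phi(v_{k+1}-z')\ge h_k\Big\langle w,\frac{(1-\gamma)J(v^1-z')+J(v^3-z')}{2-\gamma}\Big\rangle.\tag{2.4}$$

Taking $z'=w=0$ and keeping the terms $D$ gives instead

$$\Phi(v_k)-\Phi(v_{k+1})\ge(1-\beta)\Theta_k,\qquad\Theta_k=(1-\gamma)D(v_k,v^1)+D(v^2,v^3).$$

In particular $\sum h_k\Theta_k\le2Re$.

Suppose $\Theta_k\to0$ along any sequence of such steps. By Lemma 1, $(1-\gamma)\|Jv^1-Jv_k\|\to0$ and $Jv^3-Jv^2\to0$. Since $D(v^2,v_k)\le(1-\gamma)D(v^1,v_k)$, we obtain $Jv^3-Jv_k\to0$. Since $D(v_{k+1},v_k)\le D(v^3,v_k)$, we also obtain $Jv_{k+1}-Jv_k\to0$. Hence there is $c_\varepsilon'$ such that every step satisfies

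$$2\Big\|\frac{(1-\gamma)Jv^1+Jv^3}{2-\gamma}-Jv_{k+1}\Big\|\le\varepsilon+c_\varepsilon'\Theta_k.$$

Now take $z'=J_\lambda z$ and $w=(z-z')/\lambda$ in (2.4). Let $F$ be the piecewise linear function with $F(\tau_k)=\Phi(v_k-z')\in[0,2]$. On step $k$,

$$\langle z-z',\phi\rangle\le-\lambda F'+2\|z\|\omega(\|z'\|)+\varepsilon+c_\varepsilon'\Theta_k.$$

Integration proves (2.3).

Apply (2.3) with $z=u$ and $H=I$. Since $T\to\infty$, and $J_\lambda u\to0$ as $\lambda\to\infty$, we conclude that

$$\limsup\frac1T\int_Ig\le0.\tag{2.5}$$

*Step 2: two monotonicity properties.* Let $\|z\|\le t\le1$ and $k\le l$. Expanding both sides of $\Phi(v_l-U_{l,k}z)\le\Phi(v_k-z)$ gives

$$\langle z,Jv_k\rangle\le\langle U_{l,k}z,Jv_l\rangle+t\omega(t)+e.\tag{2.6}$$

First take $z=tu$ with $t$ small. This point lies in $C$, because $C$ is convex and contains $0$. Approximating it by points of $D(A)$ and using Lemma 5, we see that $\|U_{l,k}z-z\|$ is uniformly small when $\tau_l-\tau_k$ is small. So for each $\varepsilon>0$ there is $b>0$ such that, in all late blocks,

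$$\langle u,Jv_k\rangle\le\langle u,Jv_l\rangle+\varepsilon\qquad\text{if }0\le\tau_l-\tau_k\le2b.\tag{2.7}$$

Put $\psi(s)=b^{-1}\int_s^{s+b}\phi$. For an interval $H\subset I$, let $d(H)$ be the sum of $d_k$ over the steps meeting $H$. We claim that for each $\eta>0$ there is $\zeta\in(0,b^2/4)$ such that, in all late blocks,

$$\Big\|\int\psi(s)\rho(s)\,ds\Big\|\le\Big\|\int\psi(s+h)\rho(s)\,ds\Big\|+\eta\tag{2.8}$$

whenever $d(H)\le\zeta$, $h\ge0$, and $\rho$ is a probability density carried by $\{s:[s,s+h+b]\subset H\}$.

Choose $z$ with $\|z\|=t$ and $\langle z,\int\psi\rho\rangle=t\|\int\psi\rho\|$, and put $z'=J_\lambda z$. By (2.3),

$$\Big\langle z-z',\int\psi\rho\Big\rangle\le2t\omega(t)+\varepsilon'+\frac{2\lambda+c_{\varepsilon'}e}b.$$

If $s,s+h\in H$ lie in steps $k-1$ and $l-1$, then $|\tau_l-\tau_k-h|\le2\sqrt\zeta$. The set $Az'$ contains a vector of norm at most $2t/\lambda$. So Lemma 5 and (2.6) give

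$$\langle z',\phi(s)\rangle\le\langle W(h)z',\phi(s+h)\rangle+t\omega(t)+e+7t\sqrt\zeta/\lambda.$$

Average this inequality, add the preceding one, and use $\|W(h)z'\|\le t$. We obtain (2.8) with error

$$3\omega(t)+\frac{\varepsilon'+e}t+\frac{2\lambda+c_{\varepsilon'}e}{bt}+\frac{7\sqrt\zeta}\lambda.$$

Choose $t$ first, then $\varepsilon'$ and $\lambda$, and then $\zeta$. Since $e\to0$, the claim follows.

*Step 3: passing from time averages to $\mu$.* Put $\nu=\mu-1_I/T$. By (2.5), it remains to prove $\limsup\int g\nu\le0$. Fix $\varepsilon>0$ and take $b$ from (2.7). By passing to subsequences, we may assume that either $T\delta\to0$ or $\inf T\delta>0$.

Suppose $T\delta\to0$. Group the steps according to $\lfloor\tau_{k+1}/b\rfloor$. This divides $I$ into at most $T/b+2$ intervals. By (2.7), on each of them $g$ is within $\varepsilon$ of its running supremum, which is nondecreasing and bounded by $1$ in modulus. The second mean value theorem gives

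$$\int g\nu\le2\varepsilon+2(T/b+2)\delta=2\varepsilon+o(1).$$

Suppose now that $\inf T\delta>0$. Then $(1+V)/T\to0$ by (iii)$_0$. Put $\chi=\chi(\varepsilon)$ and $\eta=\varepsilon\chi/24$, take $\zeta$ from (2.8), and fix an integer $L$ with $3+4/\chi\le\varepsilon L/2$.

Divide $I$ into $P=\lceil2(1+V)/(\varepsilon\zeta)\rceil$ equal *parts*, and each part into $L$ equal *cells*. The cell length $\ell=T/(PL)$ tends to infinity. Eventually each step meets at most two parts, so all but at most $\varepsilon P$ parts $H$ satisfy $d(H)\le\zeta$.

For a cell $\Gamma$, let $\mu_\Gamma$ be the normalized restriction of $\mu$, and let $\lambda_\Gamma$ be the uniform density on $\Gamma$. We have

$$\Big|PL\int_\Gamma\mu-1\Big|\le PL\delta\to0.\tag{2.9}$$

Hence eventually $\mu_\Gamma\le2K/\ell$ and $\|\hat\mu_\Gamma-\hat\lambda_\Gamma\|_\infty\le2PL\delta=O((1+V)\delta)$. Put

$$\Psi_\Gamma(h)=\int\psi(s+h)(\mu_\Gamma-\lambda_\Gamma)(s)\,ds.$$

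After rescaling, Lemma 6 applies to any choice of one cell from each block. So in all late blocks, every cell admits shifts $h^-\in[-\ell,0]$ and $h^+\in[0,\ell]$ with $\|\Psi_\Gamma(h^\pm)\|\le\eta$.

Consider a part with $d(H)\le\zeta$ and cells $\Gamma_1,\dots,\Gamma_L$. Put $N_i=\|\int\psi\lambda_{\Gamma_i}\|$. Let $2\le i\le L-2$, and let $\rho$ be $\mu_{\Gamma_i}$, $\lambda_{\Gamma_i}$ or their mean. Shift $\rho$ by $h^+$, replace it there by the uniform density, and shift on to $\Gamma_{i+1}$. By (2.8) and the choice of $h^+$, each of these three operations lowers the norm of the integral of $\psi$ by at most $\eta$. Arguing in the same way with $h^-$, we get

$$N_{i-1}-3\eta\le\Big\|\int\psi\rho\Big\|\le N_{i+1}+3\eta.$$

Thus the left side of (1.2), evaluated at $\int\psi\mu_{\Gamma_i}$ and $\int\psi\lambda_{\Gamma_i}$, is at most $2(N_{i+1}-N_{i-1}+6\eta)$. These bounds sum to at most $4+12\eta L$. By the choice of $\eta$ and $L$, all but at most $\varepsilon L$ cells of the part satisfy both $2\le i\le L-2$ and $\|\Psi_{\Gamma_i}(0)\|<\varepsilon$.

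On such a cell $g\le\langle u,\psi\rangle+\varepsilon$, by (2.7) and $2\sqrt\zeta\le b$. Therefore

$$\int g\mu_\Gamma\le\int\langle u,\psi\rangle\lambda_\Gamma+2\varepsilon\le\int g\lambda_\Gamma+2\varepsilon+\frac{2b}\ell.$$

The other cells form a proportion at most $2\varepsilon$ of all cells, and $|g|\le1$. Averaging over the cells and using (2.9), we obtain $\int g\nu\le6\varepsilon+o(1)$. This proves (2.2) and the theorem. □

The case $\delta_j=0$ already contains the theorem of Su and Qin.

**Corollary 1.** *In the setting of Theorem 1, suppose $\sum\alpha_n=\infty$, and suppose $a_n=\alpha_n/h_n$ tends to zero and has bounded variation. Then $x_n\to Qu$. In particular this holds under the hypotheses of [17, Theorem 1], read as in Section 1.*

*Proof.* Necessarily $\sum h_n=\infty$. Choose $1\le L_n\uparrow\infty$ so slowly that $\sum L_n|a_{n+1}-a_n|<\infty$ and $L_n\sup_{k\ge n}a_k\to0$. Choose blocks with $L_{n_j}\le T_j\le L_{n_j}+2R$. On each block let $a$ be the mean of the $a_n$ with weights $h_n$. Then $a$ is an intensity, (ii) holds, and $\delta_j=0$.

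Under the hypotheses of [17], $r_n$ is bounded, and $h_n$ has bounded variation and a positive lower bound. So $a_n$ is as required. □

**Remark.** If $\inf h_n>0$, the conditions $\alpha_n\to0$ and $\sum\alpha_n=\infty$ suffice, in agreement with [2] and [18]. Indeed, blocks satisfying (ii) then exist. In Step 1 we have $\max_k\Theta_k=O(e)$, so $g$ has vanishing oscillation on intervals of any fixed length. Then (2.3) gives $\sup_Ig\le o(1)$, and (2.2) follows.

We next describe a sparse schedule. Suppose

$$\sum h_n=\infty,\qquad\sum d_n<\infty,\tag{2.10}$$

as happens for $\beta_n=\gamma_n=1/2$ and $r_n=(n+1)^{-2/3}$. Fix $0<\kappa<1$. For $N=1,2,4,\dots$ and $N\le i<2N$, let $\xi_i$ be independent Bernoulli variables of mean $N^{-\kappa}$. Put $a=0$ on $[0,1)$ and

$$a=N^{\kappa-1}\xi_i\ \text{ on }[i,i+1),\qquad\alpha_n=\min\Big(1,\int_{\tau_n}^{\tau_{n+1}}a\Big).\tag{2.11}$$

Near time $t$, the anchor acts only during a proportion of order $t^{-\kappa}$ of the time.

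**Corollary 2.** *Under* (2.10) *and* (2.11), *almost surely* (i), (ii) *and* (iii)$_M$ *hold for every $M<(1-\kappa)/(2\kappa)$. On this event, $x_n\to Qu$ for all $E,A,u,x_0$ as in Theorem 1 such that $E$ either has type $p$ and cotype $q$ with $\kappa<1-2\Delta$, or is uniformly curved.*

*Proof.* Apply Bernstein's inequality to all integer subintervals of $[N,2N)$ and a net of $O(N)$ frequencies. Incomplete unit intervals contribute $O(N^{\kappa-1})$. By the Borel–Cantelli lemma, almost surely

$$\sup_{H\subset[N,2N+1]}\ \sup_\theta\Big|\int_H\Big(a-\frac1N\Big)e^{i\theta t}dt\Big|=O\big(N^{-(1-\kappa)/2}\sqrt{\log N}\big).\tag{2.12}$$

In particular $\int_N^{2N}a\to1$, so (i) holds.

For large $N$, divide $[N,2N)$ into $\log_2N$ equal intervals and move each endpoint to the next $\tau_n$. Since $h_n\to0$, the resulting blocks satisfy

$$T_j\sim\frac N{\log_2N},\quad m_j\sim\frac1{\log_2N},\quad V_j\to0,\quad K_j=O(N^\kappa),\quad\delta_j=O\big(N^{-(1-\kappa)/2}\log^{3/2}N\big).$$

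Finally, for $\Delta<1/2$, the inequality $\Delta/(1-2\Delta)<(1-\kappa)/(2\kappa)$ is equivalent to $\kappa<1-2\Delta$. □

The dependence on $\Delta$ cannot be avoided, even for linear operators.

**Theorem 2.** *Let $1<p<2<q<\infty$, and let the parameters satisfy* (2.10) *and* (2.11). *Suppose that either*

(a) *$\Delta>1/3$ and $\kappa>2(1-2\Delta)$, or*

(b) *$\Delta>1/k$ and $\kappa>1-1/(2k)$ for some integer $k\ge2$.*

*Then almost surely there are a uniformly convex and uniformly smooth space $E$ of type $p$ and cotype $q$, a densely defined linear m-accretive operator $A$ in $E$, and $u\in E$, such that* (1.1) *converges strongly for no $x_0$.*

*Proof.* In case (a) put $k=3$. In both cases put $\varepsilon=\kappa/(20k)$. We shall choose powers of two $N_j>5N_{j-1}$ inductively. Let $S_j=\{i\in[N_j,2N_j):\xi_i=1\}$.

Call a set $L\subset[N_j,2N_j)$ *free* if $|\sum_{i\in L}c_ii|>4kN_{j-1}$ for all integers $c_i$ with $0<\sum|c_i|\le2k$. With $N_{j-1}$ fixed and $N=N_j\to\infty$, the following events have probability tending to one.

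1. *Every $L\subset S_j$ of size $d\le N^{2\varepsilon}$ has a free subset of size at least $\kappa d/2$.* Otherwise $L$ has a maximal free subset $L_0$ of smaller size. By maximality, $L$ lies in a set determined by $L_0$ of size at most $2k(8kN_{j-1}+1)(2d+1)^{2k}\le N^{\kappa/4}$. So the failure probability is at most $\sum_{d\ge1}(N+1)^{\kappa d/2}N^{\kappa d/4}N^{-\kappa d}=o(1)$.
2. *In case (b), $S_j$ itself is free.* The expected number of violations involving exactly $d\le2k$ points is $O(N^{d-1-\kappa d})=o(1)$.
3. *The conclusion of Lemma 8 holds for $f_j=(\xi-N^{-\kappa})1_{[N,2N)}$.*

Choose $N_j$ so that the failure probabilities are summable. After discarding finitely many $j$, we may assume that all these events occur. We also assume (2.12).

First we bound $1_L[X,Y]$ when $L$ is a union of free sets, one for each $j$. Such a set satisfies no relation $\sum c_ii=0$ with $0<\sum|c_i|\le2k$, as one sees by looking at the largest $j$ involved. We claim that

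$$1_L[X,Y]=O(m^{1+1/k})\qquad(|X|,|Y|\le m).\tag{2.13}$$

Form the bipartite graph joining $i\in X$ to $l\in Y$ when the label $l-i$ lies in $L$. If it has at least $2md$ edges, where $d>k$, it contains a subgraph of minimum degree at least $d$. From a vertex of this subgraph there are at least $(d-k)^k$ walks of length $k$ with distinct labels. The endpoint determines the alternating sum of the labels, and hence the set of labels. So $(d-k)^k\le k!\,m$, which proves (2.13).

Next we define a function $f$ satisfying the hypothesis of Lemma 7. In case (b), take $f=\sum_j1_{S_j}$ and $\sigma=1/k$, and use (2.13).

In case (a), take $f=\sum_jf_j$, and note that $\sigma_0<\Delta$. Let $|X|,|Y|\le m$. There are $O(\log2m)$ indices with $N_j^\varepsilon<m$, and by event 3 each contributes $O(m^{1+\sigma_0}\log^c2m)$ to $f[X,Y]$. For the other indices, the constant terms $-N_j^{-\kappa}$ contribute at most $\sum_jN_j^{2\varepsilon-\kappa}=O(1)$ in modulus. For these indices, repeated use of event 1 splits each set $S_j\cap(Y-X)$ into $O(\log2m)$ free sets. By (2.13), they contribute $O(m^{4/3}\log2m)$ in total. So any $\sigma\in(\sigma_0,\Delta)$ will do.

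Take $E,W,u,u^*$ from Lemma 7, and let $-A$ generate $W$. Then $A$ is linear, densely defined and m-accretive. The function $F(t)=\langle W(-t)u,u^*\rangle$ is Lipschitz by (1.3). For large $j$, it vanishes on $[3N_j,4N_j]$, and it is at least $1-2N_j^{-\kappa}$ on $[i,i+1]$ for each $i\in S_j$.

By Lemma 5, (2.10) and the density of $D(A)$,

$$\sup_{l\ge n}\|U_{l,n}z-W(\tau_l-\tau_n)z\|\to0\quad(n\to\infty)\qquad\text{for each }z\in E.\tag{2.14}$$

Suppose $x_n\to x$. Given $t>0$, choose $l=l(n)$ with $\tau_l-\tau_n\to t$. Since $a$ tends to zero, $x_l-U_{l,n}x_n\to0$. Hence (2.14) gives $W(t)x=x$.

Finally, let $n$ be the first index with $\tau_n\ge N_j$, and let $l$ be the last with $\tau_l\le2N_j$. For $n\le i<l$ put $w_i=\alpha_i\prod_{i<s<l}(1-\alpha_s)$. By (2.12), $\sum w_i\to1-\exp(-1)$. By linearity,

$$x_l=\Big(1-\sum w_i\Big)U_{l,n}x_n+\sum w_iU_{l,i+1}u.$$

So (2.14) gives $\sum w_i(W(\tau_l-\tau_{i+1})u-x)\to0$. Apply the uniformly bounded functionals $u^*\circ(W(-\tau_l)-W(-\tau_l-2N_j))$, which vanish at $x$. We obtain

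$$\sum w_iF(\tau_{i+1})\to0.$$

But $w_i>0$ only if step $i$ meets an interval $[s,s+1)$ with $s\in S_j$. Since $h_i\to0$, we then have $F(\tau_{i+1})\ge1-o(1)$. This contradicts $\sum w_i\to1-\exp(-1)$. □

**Corollary 3.** *Let $1<p<2<q<\infty$. Let $M^*$ be the infimum of those $M\ge0$ for which* (i), (ii) *and* (iii)$_M$ *imply strong convergence, in the setting of Theorem 1, in all uniformly smooth spaces of type $p$ and cotype $q$. Then $M^*<\infty$ if and only if $\Delta<1/2$, and in that case*

$$\frac1{15}\cdot\frac\Delta{1-2\Delta}\le M^*\le\frac\Delta{1-2\Delta}.$$

*Proof.* The upper bound is Theorem 1(b). By Corollary 2, $M^*\ge(1-\kappa)/(2\kappa)$ for every $\kappa\in(0,1)$ allowed in Theorem 2.

If $\Delta\ge1/2$, every such $\kappa$ is allowed, so $M^*=\infty$. If $1/3<\Delta<1/2$, case (a) gives

$$M^*\ge\frac{4\Delta-1}{4(1-2\Delta)}\ge\frac\Delta{4(1-2\Delta)}.$$

If $\Delta\le1/3$, case (b) with $k=\lfloor1/\Delta\rfloor+1$ gives

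$$M^*\ge\frac1{4k-2}\ge\frac\Delta5\ge\frac\Delta{15(1-2\Delta)}.\qquad\square$$

We do not determine the exact value of $M^*$ when $\Delta<1/2$.
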